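\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\title{A Separation Theorem for Weakly Private Information Retrieval\\ from Heterogeneously Trusted, Coded and Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weakly private information retrieval when each server, and each coalition of servers, has its own leakage budget. The $K$ messages are stored separately with a common storage code, which is arbitrary and need not be linear. Retrieval takes one round and has zero error, and neither message length nor upload is limited. For a fixed system and $K\to\infty$, we characterize the trade-off between download and mutual information leakage, normalized by $\log K$, over all codes. It is optimal to choose at random which coalitions to protect, and to protect those perfectly. The region is therefore determined by ordinary PIR capacities, whether or not these are known, and it is explicit for replicated storage with any collusion pattern. Under maximal leakage, a budget of $\log K-\omega(1)$ bits saves no download in the same limit. For fixed $K$, vanishing leakage gives the same capacity as perfect privacy. The proofs convert weakly private codes into perfectly private ones. Finally, for replicated storage and fixed $K$, we find the optimal leakage exponent when many servers are compromised independently, with unequal probabilities bounded away from zero.
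\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers while hiding its index. Sun and Jafar \cite{sj} found the capacity for replicated, non-colluding servers, and Tian, Sun and Chen \cite{tsc} attained it with short messages. The capacity is also known for replicated servers that collude \cite{sjT,ylk} and for non-colluding servers with MDS-coded storage \cite{bu}. When coding and collusion are combined, only partial results are available \cite{fghk,sjMDS,sz}.

Weakly private information retrieval (W-PIR) accepts some leakage of the index in return for a smaller download. Leakage has been measured by differential privacy \cite{toledo,samy}, by mutual information (MI) \cite{lin}, and by maximal leakage (Max-L) \cite{zhou,qian}. Zhao, Huang, Zhou and Tian \cite{zhao} let the servers differ in trustworthiness. They optimized their W-PIR$^\#$ code under Max-L and found that it splits into two parts: a perfectly private retrieval, and an open request to the most trusted server. They conjectured a related time-sharing structure under MI with unequal trust. Their optimality results concern that one family of codes.

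Converses over general codes are known for a single server \cite{single} and for non-colluding replicated servers, where the bound of \cite{lin} is tight for two messages under Max-L; see also \cite{cjj}. For coded or colluding servers, codes were proposed in \cite{orvedal,anand1}. Anand et al.\ \cite{anand2} proved the trade-offs of \cite{anand1} optimal within their own class, under threshold conditions. We know of no published converse that matches these codes in general.

In this work we ask whether the split found in \cite{zhao} belongs to that code or to the problem itself. We allow any storage code that is applied to each message separately, any family of coalitions, and any one-round zero-error retrieval code. The results are as follows.
\begin{itemize}
\item For a fixed system and $K\to\infty$, the split is universal under MI. The optimal region is obtained by probabilistic sharing among codes that protect some coalitions perfectly and promise nothing to the rest (Theorems \ref{thm:sep} and \ref{thm:MI}). For replicated storage the region is explicit (Corollary \ref{cor:rep}).
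\item In the same limit, weak privacy saves no download as long as every coalition's chance of guessing the index tends to zero. For fixed $K$, the optimal download is continuous at zero leakage (Theorem \ref{thm:maxL}).
\item For replicated storage, fixed $K$, and many independently compromised servers, a single code that protects a suitable family of coalitions attains the best leakage exponent under both metrics (Theorem \ref{thm:exp}). Each server contributes a separate term to this exponent.
\end{itemize}

The first two results cannot come from adapting a capacity proof, since none is available in this generality. We instead turn any weakly private code into perfectly private codes. One step is privacy amplification by hashing, as in the leftover hash lemma \cite{ill}. The other mixes in dummy queries, in the spirit of the correction of almost $k$-wise independent distributions in \cite{agm}. It uses a decomposition of Efron--Stein type \cite{es} to handle overlapping coalitions, and it shuffles a fixed list of queries as in \cite{sj}.

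Section \ref{sec:prelim} gives the model, and Section \ref{sec:code} gives the two constructions. Sections \ref{sec:maxL} and \ref{sec:MI} treat the Max-L and MI settings. Section \ref{sec:exp} treats independently compromised servers, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[1:K]=\{1,\ldots,K\}$, and $x(C)=\sum_{n\in C}x_n$ for a vector $x$. The logarithm $\log$ has base $2$.

\subsection{Information Retrieval Systems}
Let $\Fb$ be a finite field. A \emph{storage code} is a collection of maps $e_n:\Fb^b\to\Fb^{a_n}$, $n\in[1:N]$, such that $(e_1,\ldots,e_N)$ is injective. The maps need not be linear. Replicated storage is the case where every $e_n$ is the identity. The storage overhead $\alpha$ and a constant $\theta$ used throughout are
\[
\alpha=\frac1b\sum_{n=1}^N a_n,\qquad \theta=2\cdot 3^N\alpha .
\]
The messages $W_1,\ldots,W_K$ are independent and uniform on $\Fb^L$, where $K\ge2$ and $b$ divides $L$. Each message is cut into stripes of $b$ symbols, and server $n$ stores the image of every stripe under $e_n$.

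A \emph{code} specifies $L$ and a finite query set for each server. On query $q$, server $n$ returns $\ell_n(q)$ symbols, which are a function of $q$ and of its stored content. A query tuple $\bq=(q_1,\ldots,q_N)$ is \emph{$k$-valid} if its answers determine $W_k$ for every value of the messages. To retrieve $W_k$, the user draws $\bQ$ from a distribution $P^k$ on $k$-valid tuples, independently of the messages. The download cost is
\[
D=\max_{k}\frac1L\,\Eb_{P^k}\sum_{n=1}^N\ell_n(Q_n).
\]
For replicated storage this is the model of \cite{zhao}. We may always add a null query $\bot$, whose answer is empty.

\subsection{Leakage to Coalitions}
A \emph{coalition} is a nonempty set $C\subseteq[1:N]$. It observes $Q_C=(Q_n)_{n\in C}$, whose law under $P^k$ is denoted by $P^k_C$. We fix an arbitrary nonempty family $\Cc$ of coalitions; in \cite{zhao}, $\Cc$ consists of the single servers. The desired index $M$ is uniform on $[1:K]$. The MI leakage and the maximal leakage \cite{issa} to $C$ are
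\[
I_C=I(M;Q_C),\qquad \Lc_C=\log\sum_{q_C}\max_k P_C^k(q_C).
\]
The probability that $C$ guesses the index correctly is
\[
g_C=\sum_{q_C}\max_k\Pb(M=k,Q_C=q_C)=2^{\Lc_C}/K .
\]

\subsection{Perfectly Private Codes}
For a family $\Sc$ of coalitions, a code is \emph{$\Sc$-private} if $P_C^k$ does not depend on $k$ for any $C\in\Sc$. Let $D_K(\Sc)$ be the infimum of the download costs of such codes, that is, the reciprocal of the PIR capacity. Downloading all stored symbols gives $D_K(\Sc)\le K\alpha$. Downloading those of the desired message gives $D_K(\emptyset)\le\alpha$. Setting one message to a constant shows that $D_K(\Sc)\le D_{K+1}(\Sc)$. We may therefore define
\[
D_\infty(\Sc)=\lim_{K\to\infty}D_K(\Sc)\in[1,\infty].
\]

For replicated storage we use the theorem of Yao, Liu and Kang \cite[Theorem 1]{ylk}. Put $\psi_K(r)=1+r+\cdots+r^{K-1}$. If every server belongs to some member of $\Sc$, then
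\begin{equation}\label{eq:ylk}
D_K(\Sc)=\psi_K(1/S^*),\qquad S^*=\max\{y([1:N]):\ y\ge0,\ y(C)\le1\text{ for all }C\in\Sc\}.
\end{equation}
The value is attained by a code, over an extension of $\Fb$ if necessary. If some server belongs to no member of $\Sc$, a direct download from that server gives $D_K(\Sc)=1$.

\subsection{All-or-Nothing Codes}
Let $w$ be a distribution on the subfamilies of $\Cc$. In an \emph{all-or-nothing code}, the user draws $\Sc\sim w$ independently of $M$, announces it to all servers, and runs an $\Sc$-private code. The component codes can be given a common message length by applying one query tuple to several blocks. The \emph{disclosure probability} of $C$ is
\[
p_C(w)=\sum_{\Sc\not\ni C}w_\Sc .
\]
Conditioning on $\Sc$ gives
\begin{equation}\label{eq:aon}
I_C\le p_C(w)\log K,\qquad 2^{\Lc_C}\le1+(K-1)p_C(w).
\end{equation}
For every $K$, the download can be made arbitrarily close to $\sum_\Sc w_\Sc D_K(\Sc)$. The optimal Max-L allocation in \cite{zhao} is an all-or-nothing code with two components.

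\section{Converting Weak Privacy into Perfect Privacy}\label{sec:code}
We give two constructions. The first removes a small leakage completely. The second makes a large leakage small by reducing the number of messages.

\subsection{The Padded Code}
Consider a code for $J$ messages with query distributions $P^1,\ldots,P^J$, and let $\bar P$ be their average. Its \emph{discrepancy} on a family $\Sc$ is
\[
\Delta=\max_{C\in\Sc}\ \sum_{q_C}\max_{j}\big|P_C^j(q_C)-\bar P_C(q_C)\big|,
\]
with $\Delta=0$ if $\Sc$ is empty.

\begin{lemma}\label{lem:dummy}
There are nonnegative measures $\nu^1,\ldots,\nu^J$ on query tuples, with $\bot$ allowed, that have a common total mass $\beta\le3^N\Delta$ and the following property. For each $C\in\Sc$, the $C$-marginal of $P^j+\nu^j$ does not depend on $j$. If the $P^j$ take rational values, so do the $\nu^j$.
\end{lemma}

The proof is in Appendix \ref{app:dummy}. The tuples charged by $\nu^j$ need not be valid, and they serve only as dummies.

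\begin{prop}\label{prop:pad}
If a code for $J$ messages has download cost $D$ and discrepancy $\Delta$ on $\Sc$, then
\[
D_J(\Sc)\le D+\theta J\Delta .
\]
\end{prop}

\begin{proof}
Replace every answer that is longer than the server's content by that content. Validity and $\Delta$ are unchanged, and $D$ does not increase. Every tuple, valid or not, now downloads at most $J\alpha L$ symbols. We may also assume that the $P^j$ are rational. Indeed, they can be approximated by rational distributions with the same supports, which changes $D$ and $\Delta$ arbitrarily little.

Take the measures of Lemma \ref{lem:dummy}. Choose a positive integer $H$ such that all $HP^j$ and $H\nu^j$ are integer-valued, and put $H'=H(1+\beta)$. Choose an integer $u\ge1$ with $|\Fb|^u\ge H'$. In the new code, each message has $H'$ blocks, and each block has $u$ sub-blocks of $L$ symbols.

\emph{Queries.} To retrieve message $j$, the user forms a list with $HP^j(\bq)$ genuine copies and $H\nu^j(\bq)$ dummy copies of each tuple $\bq$. The list has $H'$ entries. The user puts it in uniformly random order and sends server $n$ the sequence of $n$-th coordinates.

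\emph{Answers.} For each $i$, a server answers its $i$-th query on each of the $u$ sub-blocks of block $i$ of the database. It also sends parity symbols. Let $\Fb'$ be the extension of $\Fb$ of degree $u$, and fix distinct $\xi_1,\ldots,\xi_{H'}\in\Fb'$. For each message, the server regards its share of block $i$ as a vector $z_i$ over $\Fb'$ and sends
\[
\sum_{i=1}^{H'}\xi_i^{\,t}z_i,\qquad t=0,\ldots,H\beta-1 .
\]

\emph{Privacy.} A coalition $C\in\Sc$ sees a uniformly random ordering of a multiset. The multiplicities are $H$ times the $C$-marginal of $P^j+\nu^j$, so they do not depend on $j$. The code is therefore $\Sc$-private.

\emph{Decoding.} The $H$ genuine entries yield $H$ blocks of message $j$, and the user re-encodes these to obtain their shares. For each server, the $H\beta$ remaining shares of message $j$ then solve a nonsingular Vandermonde system. Since the storage code is injective, all blocks are recovered.

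\emph{Download.} The genuine entries cost at most $uHDL$ symbols. The dummy entries cost at most $uH\beta J\alpha L$, and so do the parities. Dividing by the message length $uH'L$ gives at most $D+2\beta J\alpha\le D+\theta J\Delta$.
\end{proof}

\subsection{An Example with Overlapping Coalitions}
Let $N=3$ and $\Sc=\{\{1,2\},\{2,3\}\}$. Put $\sigma=P^j-\bar P$, and let $T_C\sigma$ be the image of $\sigma$ when all queries outside $C$ are replaced by $\bot$. Subtracting $T_{\{1,2\}}\sigma$ from $P^j$ repairs the view of $\{1,2\}$. Subtracting $T_{\{2,3\}}\sigma$ as well breaks it again, because server $2$ is now corrected twice. The right quantity to subtract is
\[
T_{\{1,2\}}\sigma+T_{\{2,3\}}\sigma-T_{\{2\}}\sigma .
\]
This is a signed measure, and it is small whenever both coalitions see little. Adding a small measure that does not depend on $j$ makes the total correction nonnegative. Lemma \ref{lem:dummy} does this for an arbitrary family.

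\subsection{The Hashed Code}
The next proposition starts from a random index and a valid query tuple. The index need not be uniform, which will allow us to condition on events.

\begin{prop}\label{prop:hash}
Let $(M,\bQ)$ have any joint law $R$ such that $M\in[1:K]$ and $\bQ$ is almost surely $M$-valid. Let $\bar D=\frac1L\Eb\sum_n\ell_n(Q_n)$. Suppose that
\[
\sum_{q_C}\max_kR(M=k,Q_C=q_C)\le\varepsilon\qquad\text{for all }C\in\Sc .
\]
Then, for every $J\ge2$,
\[
D_J(\Sc)\le\bar D+\theta J^2\sqrt{\varepsilon}.
\]
\end{prop}

\begin{proof}
We build a code for $J$ messages $W'_1,\ldots,W'_J$. To retrieve $W'_j$, the user draws $(M,\bQ)\sim R$. It then draws a coloring $c:[1:K]\to[1:J]$ with $c(M)=j$, whose other values are independent and uniform. It sends $(c,Q_n)$ to server $n$.

The server answers $Q_n$ as if the database were $W_k=W'_{c(k)}$, $k\in[1:K]$. It holds the required shares, because all messages use the same storage code. Validity holds for every value of the database, including one with repeated messages. The user therefore recovers $W_M=W'_j$. The download is $\bar D$ for every $j$.

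Appendix \ref{app:hash} shows that this code has discrepancy at most $J\sqrt\varepsilon$ on $\Sc$. The claim now follows from Proposition \ref{prop:pad}.
\end{proof}

\section{W-PIR: The Maximal Leakage Setting}\label{sec:maxL}
\subsection{Main Result}

\begin{theorem}\label{thm:maxL}
Fix a storage code and a family $\Cc$. Every code for $K$ messages satisfies
\begin{align}
D&\ge D_J(\Cc)-\theta J^2\max_{C\in\Cc}\sqrt{2^{\Lc_C}/K}\qquad\text{for every }J\ge2,\label{eq:large}\\
D&\ge D_K(\Cc)-\theta K^2\max_{C\in\Cc}\min\big\{2^{\Lc_C}-1,\ \sqrt{2I_C}\big\}.\label{eq:small}
\end{align}
In particular:
\begin{enumerate}
\item[(a)] If $K\to\infty$ and $2^{\Lc_C}=o(K)$ for all $C\in\Cc$, then $\liminf D\ge D_\infty(\Cc)$.
\item[(b)] If $K$ is fixed and the leakage to every $C\in\Cc$ tends to zero in either metric, then $\liminf D\ge D_K(\Cc)$.
\end{enumerate}
\end{theorem}

Part (a) is a strong converse in the privacy parameter. Every coalition may narrow the index down to $\log\log K$ equally likely candidates, say, and the limiting download is still at least that of perfect privacy. Part (a) also covers $\epsilon$-differential privacy with $e^\epsilon=o(K)$, since then $2^{\Lc_C}\le e^\epsilon$.

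Neither part requires the capacity to be known. For MDS-coded colluding servers, for example, an asymptotic rate achieved with vanishing guessing probability is also achievable with perfect privacy.

\subsection{Proof of Theorem \ref{thm:maxL}}
\begin{proof}
For \eqref{eq:large}, apply Proposition \ref{prop:hash} to the code itself, with $\bar D\le D$ and $\varepsilon=\max_Cg_C$. Letting $K\to\infty$ and then $J\to\infty$ gives (a).

For \eqref{eq:small}, apply Proposition \ref{prop:pad} with $J=K$. We bound the discrepancy in two ways. First, pointwise,
\[
\max_k|P_C^k-\bar P_C|\le\max_kP_C^k-\min_kP_C^k\le\sum_{k}\Big(\max_{k'}P_C^{k'}-P_C^k\Big).
\]
The right side has total mass $K(2^{\Lc_C}-1)$. Second, the left side has total mass at most $\sum_k\|P_C^k-\bar P_C\|_1$. By Pinsker's and Jensen's inequalities, this is at most $K\sqrt{2I_C}$. This proves \eqref{eq:small}, and (b) follows.
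\end{proof}

\begin{remark}\label{rem:sharp}
The condition $o(K)$ in (a) is sharp whenever privacy has a cost, that is, whenever $D_\infty(\Cc)>D_\infty(\emptyset)$. Suppose that $g_C\le\varepsilon$ is allowed for a fixed $\varepsilon\in(0,1)$. If $D_\infty(\Cc)$ is finite, give up privacy with probability $\varepsilon/2$. By \eqref{eq:aon} this is allowed for large $K$, and it strictly lowers the limiting download. If $D_\infty(\Cc)=\infty$, download the desired message together with $m-1$ uniformly chosen others, where $m\ge1/\varepsilon$. This costs at most $m\alpha$ and has $g_C\le1/m$.
\end{remark}

\section{W-PIR: The Mutual Information Setting}\label{sec:MI}
\subsection{Main Result}
We first state the separation without reference to a metric. Let $\pi_C$ be the posterior probability that coalition $C$ assigns to the true index. That is, $\pi_C$ is $\Pb(M=k\mid Q_C=q_C)$ evaluated at $(k,q_C)=(M,Q_C)$. Define the \emph{exposure probability} at level $m$ by
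\[
\eta_C(m)=\Pb(\pi_C>1/m).
\]
When $\pi_C>1/m$, the coalition has placed the index on a list of fewer than $m$ candidates.

\begin{theorem}\label{thm:sep}
Fix a storage code, a family $\Cc$, a number $d<\infty$, and $\delta\in(0,1)$. There is an integer $m$, independent of $K$, with the following property. For every $K$ and every code with download cost $D\le d$, there is an all-or-nothing code for the same $K$ messages with download cost at most $D+\delta$ and
\[
p_C(w)\le\eta_C(m)+\delta\qquad\text{for all }C\in\Cc .
\]
\end{theorem}

Thus, up to $\delta$, the only leakage that saves download is leakage that puts the index on a list of bounded size. Under MI, such a list costs $\log K-O(1)$ bits, almost as much as disclosing the index.

Call $(D,(\rho_C)_{C\in\Cc})$ \emph{asymptotically achievable} if there is a sequence of codes with $K\to\infty$ whose download costs have limit superior at most $D$, and for which $\limsup I_C/\log K\le\rho_C$ for all $C\in\Cc$.

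\begin{theorem}\label{thm:MI}
Fix a storage code and a family $\Cc$, and let $D<\infty$. The tuple $(D,(\rho_C))$ is asymptotically achievable if and only if there is a distribution $w$ on $\{\Sc\subseteq\Cc:D_\infty(\Sc)<\infty\}$ such that
\[
\sum_\Sc w_\Sc D_\infty(\Sc)\le D,\qquad p_C(w)\le\rho_C\quad\text{for all }C\in\Cc .
\]
\end{theorem}

The region is a polyhedron, and the storage code affects it only through the numbers $D_\infty(\Sc)$. Suppose that, as in \cite{zhao}, we minimize a weighted leakage $\sum_C\gamma_C\rho_C$ with $\gamma_C\ge0$ at a given download. This is a linear program in $w$ with two constraints besides nonnegativity. Hence sharing between at most \emph{two} perfectly private codes is asymptotically optimal, for every storage code and every choice of weights.

Both theorems follow from one inequality that holds for every $K$. We obtain it by conditioning on the set of exposed coalitions and applying Proposition \ref{prop:hash} to each conditional law.

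\subsection{Conditioning on the Exposed Coalitions}
\begin{prop}\label{prop:cond}
For every code and every integer $m\ge1$, there is a distribution $w$ on the subfamilies of $\Cc$ such that $p_C(w)=\eta_C(m)$ for all $C\in\Cc$, and
\[
\sum_\Sc w_\Sc D_J(\Sc)\le D+\theta J^2\sqrt{2^{|\Cc|}/m}\qquad\text{for every }J\ge2 .
\]
\end{prop}

\begin{proof}
The family $\mathbf S=\{C\in\Cc:\pi_C\le1/m\}$ is a function of $(M,\bQ)$. Let $w$ be its law, so that $p_C(w)=\eta_C(m)$.

Fix $\Sc$ with $w_\Sc>0$. Let $R$ be the law of $(M,\bQ)$ given $\mathbf S=\Sc$, and let $\bar D_\Sc$ be its mean normalized download. Take $C\in\Sc$. A pair $(k,q_C)$ has positive probability under $R$ only if $\Pb(M=k\mid Q_C=q_C)\le1/m$. Therefore
\[
R(M=k,Q_C=q_C)\le\frac{\Pb(Q_C=q_C)}{m\,w_\Sc}\qquad\text{for all }k,\ q_C .
\]
Proposition \ref{prop:hash} applies with $\varepsilon=1/(mw_\Sc)$, and gives
\[
w_\Sc D_J(\Sc)\le w_\Sc\bar D_\Sc+\theta J^2\sqrt{w_\Sc/m}.
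\]
Now sum over $\Sc$. We have $\sum_\Sc w_\Sc\bar D_\Sc\le D$, and $\sum_\Sc\sqrt{w_\Sc}\le\sqrt{2^{|\Cc|}}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:sep} and \ref{thm:MI}}
\begin{proof}[Proof of Theorem \ref{thm:sep}]
There are finitely many subfamilies of $\Cc$. We can therefore choose $J\ge2$ such that
\[
D_J(\Sc)\ge\begin{cases}D_\infty(\Sc)-\delta/3&\text{if }D_\infty(\Sc)<\infty,\\ \max\{\alpha,(d+1)/\delta\}&\text{if }D_\infty(\Sc)=\infty .\end{cases}
\]
Next choose $m$ with $\theta J^2\sqrt{2^{|\Cc|}/m}\le\delta/3$. Proposition \ref{prop:cond} gives a distribution $w$ with
\[
\sum_\Sc w_\Sc D_J(\Sc)\le D+\delta/3\le d+1 .
\]
Hence the families with $D_\infty(\Sc)=\infty$ have total weight at most $\delta$. Move this weight to the empty family, and call the result $w'$. Each disclosure probability grows by at most $\delta$. Since $D_\infty(\emptyset)\le\alpha$,
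\[
\sum_\Sc w'_\Sc D_K(\Sc)\le\sum_\Sc w'_\Sc D_\infty(\Sc)\le D+2\delta/3 ,
\]
where the sums run over the support of $w'$. It remains to choose component codes whose download is within $\delta/3$ of $D_K(\Sc)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MI}]
Achievability follows from \eqref{eq:aon} and $D_K(\Sc)\le D_\infty(\Sc)$.

For the converse, note that fewer than $m$ indices have posterior probability above $1/m$, whatever the value of $Q_C$. Conditioning on whether $M$ is one of them gives
\[
H(M\mid Q_C)\le1+\eta_C(m)\log m+(1-\eta_C(m))\log K .
\]
Equivalently,
\begin{equation}\label{eq:fano}
I_C\ge\eta_C(m)\log(K/m)-1 .
\end{equation}
Take a sequence of codes that achieves $(D,(\rho_C))$, and apply Proposition \ref{prop:cond} to each with $m=\lceil\log K\rceil$. The resulting distributions do not depend on $J$. Along a subsequence they converge to some $w$.

By \eqref{eq:fano}, $p_C(w)\le\rho_C$ for all $C$. For each fixed $J$ the error term in Proposition \ref{prop:cond} tends to zero, so $\sum_\Sc w_\Sc D_J(\Sc)\le D$. Now let $J\to\infty$. This shows that $w_\Sc=0$ whenever $D_\infty(\Sc)=\infty$, and it gives the required bound on the download.
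\end{proof}

\begin{remark}
Theorem \ref{thm:MI} becomes false if $I_C/\log K$ is replaced by $g_C$. For a single server holding uncoded messages, it would predict $g_C\to1$ whenever the download is bounded. The list code of Remark \ref{rem:sharp} has download $m$ and $g_C=1/m$.
\end{remark}

\subsection{Replicated Storage: An Explicit Region}
\begin{corollary}\label{cor:rep}
For replicated storage and any $\Cc$, the tuple $(D,(\rho_C))$ is asymptotically achievable if and only if there is a random vector $X\in[0,\infty)^N$ with $X([1:N])\ge1$ such that
\[
\Eb\,X([1:N])\le D,\qquad \Pb\big(X([1:N]\setminus C)<1\big)\le\rho_C\quad\text{for all }C\in\Cc .
\]
\end{corollary}

\begin{proof}
We claim that
\begin{equation}\label{eq:lp}
D_\infty(\Sc)=\min\big\{x([1:N]):\ x\ge0,\ x([1:N])\ge1,\ x([1:N]\setminus C)\ge1\text{ for all }C\in\Sc\big\},
\end{equation}
where an infeasible program has value $\infty$. If some server lies in no member of $\Sc$, both sides equal $1$. Otherwise \eqref{eq:ylk} gives $D_\infty(\Sc)=S^*/(S^*-1)$, which is $\infty$ when $S^*=1$.

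If $S^*>1$ and $y$ is optimal in \eqref{eq:ylk}, then $y/(S^*-1)$ is feasible in \eqref{eq:lp} and has total $S^*/(S^*-1)$. Conversely, let $x$ be feasible with total $s$. Then $x(C)\le s-1$ for all $C\in\Sc$, and $s>1$ because $\Sc$ covers the servers. So $x/(s-1)$ is feasible in \eqref{eq:ylk}, which gives $S^*/(S^*-1)\le s$. This proves \eqref{eq:lp}.

Given $w$ as in Theorem \ref{thm:MI}, let $X$ be a minimizer of \eqref{eq:lp} for $\Sc\sim w$. Given $X$, let $w$ be the law of $\{C\in\Cc:X([1:N]\setminus C)\ge1\}$. These two maps show that the two conditions are equivalent.
\end{proof}

In words, a coalition can be protected exactly when the servers outside it deliver at least one message's worth of symbols.

\begin{remark}
Let $\Cc$ consist of all sets of $T<N$ servers, and let $\bar\rho$ be the average budget. Markov's inequality gives $1-\rho_C\le\Eb X([1:N]\setminus C)$. Averaging over $C$ yields
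\[
D\ge\max\Big\{1,\ \frac{N(1-\bar\rho)}{N-T}\Big\}.
\]
This is attained by sharing between the uniform vector $x_n=1/(N-T)$ and direct downloads in two cases. For $T=1$ with arbitrary budgets, download directly from server $n$ with probability $\rho_n/\max\{1,N\bar\rho\}$. For any $T$ with equal budgets, download directly from a uniformly chosen server with probability $\min\{1,N\bar\rho/T\}$. In the normalization used here, the W-PIR$^\#$ code of \cite{zhao} and the $T$-colluding code of \cite{anand1} are therefore asymptotically optimal among all codes in these respective cases.
\end{remark}

\begin{remark}
With collusion and unequal trust, a direct download may be the wrong choice. Let $N=3$, give weight $1$ to each single server and weight $1/10$ to each pair, and take $D=3/2$. Sharing between a direct download and protection of all six coalitions gives weighted disclosure probability $0.9$. Protecting only the single servers gives $0.3$.
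\end{remark}

\section{W-PIR: Independently Compromised Servers}\label{sec:exp}
\subsection{Main Result}
We now fix $K$ and let the number of servers grow, with replicated storage. An adversary controls server $n$ with probability $\gamma_n$, independently of the other servers and of the retrieval. Let $\bC$ be the random set it controls, and define
\[
\rho_{(\mathrm{MI})}=\Eb\,I_{\bC},\qquad\rho_{(\text{Max-L})}=\Eb\big[2^{\Lc_{\bC}}-1\big],
\]
where the empty set has zero leakage. The single-server terms of these expectations have the form of the objectives in \cite{zhao}, up to an additive constant. Write
\[
\mathrm{kl}(r\|\gamma)=r\ln\frac r\gamma+(1-r)\ln\frac{1-r}{1-\gamma}.
\]

\begin{theorem}\label{thm:exp}
Fix $K\ge2$, $D\in(1,K)$ and $\gamma_0>0$, and let $r\in(0,1)$ solve $\psi_K(r)=D$. For $N\ge2$ replicated servers with $\gamma_n\in[\gamma_0,1]$, put
\[
E_N=\sum_{n:\gamma_n<r}\mathrm{kl}(r\|\gamma_n).
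\]
For either metric, the infimum $\rho^*$ of the leakage over all codes with download cost at most $D$ satisfies
\[
e^{-E_N-c\sqrt{N\ln N}}\le\rho^*\le(K-1)\,e^{-E_N},
\]
where $c$ depends only on $K$, $D$ and $\gamma_0$.
\end{theorem}

The download budget sets a trust threshold $r$. Servers with $\gamma_n\ge r$ add nothing to the exponent, and every other server adds its own term. If a positive fraction of the servers lie a fixed distance below the threshold, the optimal leakage is exponentially small in $N$. Sharing between a direct download from the most trusted server and privacy against all coalitions leaves a leakage bounded away from zero.

The upper bound uses a Chernoff weighting. Weights of this log-odds form appear in work on storage allocation by Ntranos, Caire and Dimakis \cite{ncd}, following Leong, Dimakis and Ho \cite{ldh}. The lower bound combines a change of measure with the following lemma, proved in Appendix \ref{app:robust}. The lemma is the converse of \cite{sjT,ylk} with total variation error terms, which were introduced for non-colluding servers in \cite{lin}. Let
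\[
t_C=\max_{k,k'}\tfrac12\big\|P_C^k-P_C^{k'}\big\|_1,\qquad t_\emptyset=0 .
\]

\begin{lemma}\label{lem:robust}
Assume replicated storage. If a random set $\bC'$ contains each server with probability at least $s\in[0,1]$, then every code has download cost at least $\psi_K(s)-K^2\,\Eb\,t_{\bC'}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:exp}}
\begin{proof}
\emph{Upper bound.} Both $I_C$ and $2^{\Lc_C}-1$ are at most $K-1$. This settles the case where no $\gamma_n$ is below $r$. Otherwise, put
\[
x_n=\ln\frac{r(1-\gamma_n)}{(1-r)\gamma_n}\quad\text{if }\gamma_n<r,\qquad x_n=0\quad\text{otherwise},
\]
and let $\Sc$ be the family of coalitions with $x(C)\le r\,x([1:N])$.

The vector $x/(r\,x([1:N]))$ is feasible in \eqref{eq:ylk} and has total $1/r$. So there is an $\Sc$-private code with download at most $\psi_K(r)=D$; if $\Sc$ does not cover the servers, a direct download is such a code. Its leakage is at most $K-1$ times
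\[
\Pb\big(x(\bC)>r\,x([1:N])\big)\le\prod_{n}e^{-rx_n}\big(1-\gamma_n+\gamma_ne^{x_n}\big)=e^{-E_N}.
\]

\emph{Lower bound.} Consider any code with download at most $D$. We first relate both metrics to $t_C$. The definition of $\Lc_C$ gives $2^{\Lc_C}-1\ge t_C$. Next, let $k,k'$ attain $t_C$, and let $v,v'$ be the total variation distances of $P_C^k,P_C^{k'}$ from $\bar P_C$. Pinsker's inequality gives $I_C\ge\frac2K(v^2+v'^2)\ge t_C^2/K$. Hence both leakages are at least $\Eb\,t_{\bC}^2/K$.

Put
\[
s=r+\frac{1-r}{2\sqrt N},\qquad a=\frac{s-r}{K^2},\qquad B=\ln\frac2{\gamma_0(1-r)} .
\]
Let $\bC'$ contain each server $n$ independently with probability $\max\{\gamma_n,s\}$. Since $\psi_K(s)-\psi_K(r)\ge s-r$, Lemma \ref{lem:robust} gives
\begin{equation}\label{eq:tilt}
\Eb\,t_{\bC'}\ge a .
\end{equation}

Let $\Lambda(C)=\ln\big(\Pb(\bC'=C)/\Pb(\bC=C)\big)$. Then $\Lambda(\bC')$ is a sum of $N$ independent terms. Each term lies in an interval of length at most $B$, because $1-s\ge(1-r)/2$. The function $z\mapsto\mathrm{kl}(\max\{z,\gamma_n\}\|\gamma_n)$, taken as $0$ for $z\le\gamma_n$, has slope at most $B$ on $[r,s]$. Therefore
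\[
\Eb\,\Lambda(\bC')=\sum_{n:\gamma_n<s}\mathrm{kl}(s\|\gamma_n)\le E_N+BN(s-r)\le E_N+B\sqrt N .
\]
Set
\[
\Lambda_0=E_N+B\sqrt N+B\sqrt{\tfrac N2\ln(2/a)} .
\]
By Hoeffding's inequality, $\Lambda(\bC')>\Lambda_0$ has probability at most $a/2$. Since $t_C\le1$, \eqref{eq:tilt} gives $\Eb[t_{\bC'}\mathbf 1\{\Lambda(\bC')\le\Lambda_0\}]\ge a/2$. Changing measure and applying Jensen's inequality,
\[
\Eb\,t_{\bC}^2\ge e^{-\Lambda_0}\,\Eb\big[t_{\bC'}^2\mathbf 1\{\Lambda(\bC')\le\Lambda_0\}\big]\ge\frac{a^2}4e^{-\Lambda_0}.
\]
Finally, $\ln(2/a)=O(\ln N)$, with a constant depending only on $K$ and $r$. The lower bound follows.
\end{proof}

\section{Conclusion}\label{sec:concl}
For every fixed system in which the messages are stored separately with a common code, the many-message MI trade-off reduces to the capacities of perfectly private retrieval. The division into a private part and a disclosed part, found in \cite{zhao} for one code, is in this sense a property of the problem. For replicated storage with many independently compromised servers, protecting one family of coalitions perfectly also gives the best leakage exponent.

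We have not determined the MI region at finite $K$, nor the Max-L region when the guessing probabilities are constant. Our conversion uses very long messages and large queries, and its constants grow quickly with $N$. It also does not cover storage that is coded jointly across messages.

\appendix
\section{Proof of Lemma \ref{lem:dummy}}\label{app:dummy}
\begin{proof}
For a signed measure $\sigma$ on query tuples and $C\subseteq[1:N]$, let $T_C\sigma$ be its image when all coordinates outside $C$ are replaced by $\bot$. The operator $T_C$ preserves total mass, and $T_BT_C=T_{B\cap C}$. The measure $T_C\sigma$ determines, and is determined by, the $C$-marginal of $\sigma$.

Let $\overline\Sc$ consist of the empty set and all subsets of members of $\Sc$. Put $\sigma^j=P^j-\bar P$, which has total mass zero. Define the nonnegative measure
\[
\mu_C=\max_j|T_C\sigma^j|,
\]
with the maximum taken pointwise. By the triangle inequality, the mass of $\mu_C$ does not increase when $C$ is replaced by a subset. Also $\mu_\emptyset=0$. So $\mu_C$ has mass at most $\Delta$ for every $C\in\overline\Sc$. Define
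\[
\nu^j=\sum_{S\in\overline\Sc}\ \sum_{C\subseteq S}\Big(\mu_C-(-1)^{|S\setminus C|}\,T_C\sigma^j\Big).
\]
Every summand is a nonnegative measure with the same mass as $\mu_C$. There are at most $3^N$ pairs $C\subseteq S$. Hence the $\nu^j$ have a common mass $\beta\le3^N\Delta$. They are rational when the $P^j$ are.

Fix $B\in\Sc$. We claim that
\begin{equation}\label{eq:ie}
\sum_{S\in\overline\Sc}\sum_{C\subseteq S}(-1)^{|S\setminus C|}\,T_{B\cap C}=T_B .
\end{equation}
If $S\not\subseteq B$, pick $n\in S\setminus B$. Adding $n$ to $C$ or removing it flips the sign and leaves $B\cap C$ unchanged, so the inner sum vanishes. Every subset of $B$ lies in $\overline\Sc$, so the remaining terms add up to
\[
\sum_{C\subseteq B}T_C\sum_{S:\,C\subseteq S\subseteq B}(-1)^{|S\setminus C|}=T_B .
\]
This proves \eqref{eq:ie}. Consequently
\[
T_B(P^j+\nu^j)=T_BP^j-T_B\sigma^j+\sum_{S\in\overline\Sc}\sum_{C\subseteq S}T_B\mu_C=T_B\bar P+\sum_{S\in\overline\Sc}\sum_{C\subseteq S}T_B\mu_C ,
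\]
which does not depend on $j$.
\end{proof}

\section{The Discrepancy of the Hashed Code}\label{app:hash}
Fix $C\in\Sc$. Write $R(k,q)=R(M=k,Q_C=q)$ and $R(q)=\sum_kR(k,q)$. In the hashed code, the coalition observes $(c,q)$ with probability
\[
P_C^j(c,q)=J^{-K}\cdot J\sum_{k:\,c(k)=j}R(k,q)
\]
when message $j$ is requested. The average over $j$ is $\bar P_C(c,q)=J^{-K}R(q)$.

Let $c$ now be a uniformly random coloring, and put
\[
Z_j(q)=\sum_kR(k,q)\big(J\,\mathbf 1\{c(k)=j\}-1\big).
\]
Then
\[
\sum_{c,q}\max_j\big|P_C^j(c,q)-\bar P_C(c,q)\big|=\sum_q\Eb\max_j|Z_j(q)| .
\]
The terms of $Z_j(q)$ are independent and have mean zero. Therefore
\[
\Eb Z_j(q)^2=(J-1)\sum_kR(k,q)^2\le J\,R(q)\max_kR(k,q).
\]
By Jensen's inequality and then the Cauchy--Schwarz inequality,
\[
\sum_q\Eb\max_j|Z_j(q)|\le\sum_q\Big(\sum_j\Eb Z_j(q)^2\Big)^{1/2}\le J\sum_q\Big(R(q)\max_kR(k,q)\Big)^{1/2}\le J\sqrt\varepsilon .
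\]
This is the bound used in Proposition \ref{prop:hash}.

\section{Proof of Lemma \ref{lem:robust}}\label{app:robust}
\begin{proof}
For a fixed tuple $\bq$, let $A_n$ be the answer of server $n$. For $k\in\{0,\ldots,K\}$, define
\[
h_C(\bq;k)=\frac{H(A_C\mid W_1,\ldots,W_k)}{L\log|\Fb|}.
\]
This quantity lies in $[0,K]$, depends on $\bq$ only through $q_C$, and is nondecreasing in $C$. Write $h$ for $h_{[1:N]}$.

By the chain rule, and because conditioning does not increase entropy,
\[
H(A_C\mid W_1,\ldots,W_k)\ge\sum_{n\in C}H(A_n\mid A_1,\ldots,A_{n-1},W_1,\ldots,W_k).
\]
Averaging over $\bC'$ gives Shearer's inequality,
\begin{equation}\label{eq:shearer}
\Eb_{\bC'}h_{\bC'}(\bq;k)\ge s\,h(\bq;k).
\end{equation}

Put $F_k=\Eb_{P^k}h(\bQ;k-1)$. The download cost is at least $F_1$. If $\bq$ is $k$-valid, its answers determine $W_k$, so $h(\bq;k-1)=1+h(\bq;k)$. In particular $F_K\ge1$. For $k<K$,
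\begin{align*}
F_k&\ge1+\Eb_{\bC'}\Eb_{P^k}h_{\bC'}(\bQ;k)\\
&\ge1+\Eb_{\bC'}\Eb_{P^{k+1}}h_{\bC'}(\bQ;k)-K\,\Eb\,t_{\bC'}\\
&\ge1+sF_{k+1}-K\,\Eb\,t_{\bC'} .
\end{align*}
The second line holds because $h_C$ is a function of $q_C$ with values in $[0,K]$. The third line is \eqref{eq:shearer}. Iterating from $k=K-1$ down to $k=1$ gives $F_1\ge\psi_K(s)-K^2\,\Eb\,t_{\bC'}$.
\end{proof}

\end{document}
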